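# How Long Can the Tubes Be? The Computational Threshold of Robust Tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust tensor principal component analysis (RTPCA) under the t-SVD is usually regarded as no harder than its matrix counterpart. We ask how long the tubes of an incoherent $I_1\times I_2\times I_3$ tensor can be before a constant fraction of random outliers can no longer be removed efficiently. For tubal rank $R$, incoherence $\mu$ and bounded condition number, we locate the critical length at $\max(I_1,I_2)/(\mu R)^2$. Below it, up to logarithmic factors, a new polynomial-time method recovers the tensor exactly for every fixed outlier fraction less than one. Tensor nuclear norm minimization can already fail when $I_3$ exceeds a multiple of $\min(I_1,I_2)$. Polynomially above the critical length, low-degree estimators do no better than returning zero. A reduction from planted biclique shows that the exponent cannot be improved, even at tubal rank one. As a consequence, sampling whole slices needs about $I_3$ times fewer entries than low-degree methods need from uniform sampling.

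**Index Terms:** tensor singular value decomposition, robust principal component analysis, recovery guarantees, planted biclique, low-degree estimation.

## I. Introduction

Robust principal component analysis [1] removes gross, scattered errors from a low-rank matrix. For multi-way data, RTPCA seeks a tensor $X_\star$ of low tubal rank, in the sense of the tensor singular value decomposition (t-SVD) [2], from
$$Y=X_\star+S_\star\in\mathbb R^{I_1\times I_2\times I_3},$$
where $S_\star$ holds the outliers. The standard convex method, RTPCA-TNN [3], uses the tensor nuclear norm:
$$\min_{X,S}\ \|X\|_*+\lambda\|S\|_1\quad\text{s.t.}\quad X+S=Y. \tag{1}$$

Feng, Zhu, Liu, Ravishankar and Huang [4] analyzed a scaled gradient method under a weak incoherence condition, which constrains only an average over the Fourier slices. Their theorem tolerates an adversarial outlier fraction $\alpha\le10^{-4}/(\mu R^{1.5}I_3^{1.5}\kappa)$, where $\kappa$ is the condition number. Their synthetic experiments use random symmetric outliers, and succeed with $\alpha=0.1$ at $I_3=50$. This raises a question. *Under weak incoherence and random outliers, does the tube length matter at all?*

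It does, and the obstruction is computational. Our contributions are as follows.

- We give a polynomial-time method that is exact whenever $\mu^2R^2\kappa^4I_3\lesssim\max(I_1,I_2)$ and $\mu R\kappa^2\lesssim\min(I_1,I_2)$, up to logarithms. The outlier law is unknown and needs no moments.
- We prove a low-degree lower bound that matches the first condition in $\mu$, $R$ and all three dimensions.
- We reduce planted biclique to RTPCA with $R=1$ and $\mu,\kappa\le2$. Matrices with these parameters are easy to recover.
- We show that a nearly minimal number of entries suffices if they form whole slices, whereas uniform sampling costs low-degree methods an extra factor of about $I_3$.

Section II discusses earlier work and Section III fixes notation. Section IV describes the method, Section V states the results, and Section VI concludes. Detailed proofs are in the Supplementary Material.

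## II. Related Works

The closest positive result is that of Lu et al. [3]; see also [5]. They prove exact recovery by (1) for randomly located outliers, under an additional joint incoherence condition. If that condition is deduced from the incoherence used in [4], their requirement becomes $\mu^2R^2I_3\lesssim\min(I_1,I_2)$, up to logarithms. Their theorem does not involve $\kappa$ and permits non-random outlier values, so in those two respects it is more general than ours. The nonconvex guarantees [4], [6] cover adversarial outliers at fractions that decay with $I_3$. The sampling method of [7] assumes that most tubes are entirely clean.

The closest negative result is due to Chen [8], who derived the necessity of joint incoherence for square matrices from planted clique. Those hard instances have $\mu R$ above the square root of the dimension, whereas ours can have $\mu R\le2$. We start from the bipartite conjecture of Brennan and Bresler [9]. Our low-degree proof uses the cumulant method of Schramm and Wein [10]. The hard tensors resemble multi-frequency synchronization, for which lower bounds are known under Gaussian noise with constantly or subpolynomially many frequencies [11], [12].

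The algorithm borrows covariance thresholding [13], diagonal deletion [14], the Dantzig selector [15] and subspace-weighted nuclear norms [16]. Symmetry of the outliers was exploited earlier in [17], [18]. The new step is a debiased splitting by magnitude, which lets sparse estimators work on a signal that need not be sparse.

## III. Notation and Preliminaries

After transposing if necessary, $I_1\le I_2$. Put $N=I_1I_2I_3$ and $L=\log N$. The third index runs over $\mathbb Z_{I_3}$. Juxtaposition denotes the t-product, so
$$(AB^\top)_{i,i',t}=\sum_{j,s}A_{i,j,s+t}B_{i',j,s}. \tag{2}$$
The block circulant map $\operatorname{bcirc}$ preserves products and transposes, and multiplies Frobenius norms by $\sqrt{I_3}$. Singular values, projectors, pseudoinverses, the order $\preceq$ and the spectral norm $\|\cdot\|$ refer to $\operatorname{bcirc}$, and $\|A\|_*=\|\operatorname{bcirc}A\|_*/I_3$.

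The norms $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ are entrywise, and $\|A\|_{2,\infty}$ is the largest Frobenius norm of a horizontal slice. We use
$$\|A\|\le\sqrt{I_3}\|A\|_F,\qquad \|A\|_F/\sqrt{I_3}\le\|A\|_*\le\sqrt{I_1}\|A\|_F,\qquad \|AB^\top\|_\infty\le\|A\|_{2,\infty}\|B\|_{2,\infty}.$$
For a set $M$ of entries, $\mathsf M$ is the coordinate projection onto $M$. The tensor $\mathbf e_u$ has a single one, at entry $u$. The projectors onto the column and row spaces of $X_\star$ are $P_\star$ and $Q_\star$.

Constants $c,C,C_1$ depend only on the outlier fraction $\alpha$. "With high probability" (w.h.p.) means with failure probability $O(N^{-10})$. Our hypotheses force $N$ to be large.

## IV. Methods

### A. Model

The method is given $\alpha$, $\mu R$, and upper and lower bounds on the nonzero singular values of $X_\star$. We rescale so that these values lie in $[1/\kappa,1]$, and set
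$$a=\frac{\mu R}{I_1},\quad b=\frac{\mu R}{I_2},\quad \tau=\frac1{4\kappa},\quad T=\lceil8\log_2N\rceil,\quad p_0=\frac{10^{-4}}{2T}.$$

### B. Algorithm

**a) Multiscale estimators.** If $\|E\|_F\le\rho$, the entries of $E$ of size about $h$ have $\ell_1$ norm $O(\rho^2/h)$. Clipping at level $h$ leaves noise of size $h$. The squared error of a sparse estimator is controlled by the product of these two quantities, in which $h$ cancels.

Suppose that $y=E+S$ is observed on a set $M$ of $d$ entries, and that a *radius* $\rho\ge\|E\|_F$ is given. Let $h_l=2^l\rho/\sqrt d$ for $0\le l\le\ell$, where $\ell$ is the first index with $h_\ell\ge L^2\rho$. With $\psi=\tanh$ acting entrywise, define
$$\hat\beta_l=\max\Big\{1-\alpha,\ \frac1d\sum_{u\in M}\psi'(y_u/h_l)\Big\},\qquad z_l=\frac{h_l\,\mathsf M\psi(y/h_l)}{\hat\beta_l},\qquad B_l=z_l-z_{l-1},$$
where $z_{-1}=0$. Dividing by $\hat\beta_l$ cancels the linear response of $B_l$ to small entries of $E$.

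For a linear map $\mathsf A$, put $\omega=\max_u\|\mathsf A^*\mathsf A\mathbf e_u\|_F$. We estimate $\mathsf A\mathsf ME$ by
$$\operatorname{Lin}(\mathsf A)=\sum_l\mathsf AV_l,\qquad V_l\in\arg\min\big\{\|V\|_1:\ \|\mathsf A^*\mathsf A(B_l-V)\|_\infty\le C_1\omega h_l\sqrt L\big\}.$$
We estimate $(\mathsf ME)(\mathsf ME)^\top$ by
$$\operatorname{Quad}=\sum_{l,l'}\operatorname{soft}_{\zeta_{ll'}}\big(\operatorname{off}(B_lB_{l'}^\top)\big),\qquad \zeta_{ll'}=C_1h_lh_{l'}\sqrt{I_2I_3L}.$$
Here $\operatorname{soft}$ is entrywise soft thresholding, and $\operatorname{off}$ sets the entries $(i,i,0)$ to zero.

**b) Subspace updates.** Assign the lateral slices independently and uniformly to $T$ batches, and multiply each batch by $\sqrt T$. Let $P_0=0$. For $k=1,\dots,T$, let $Y^k$ be the $k$-th batch, put $P=P_{k-1}$ and $\rho=2^{1-k}\sqrt{\mu R}$, and do the following.

1. *Split.* Independently put each entry of the batch in one of $M_1,\dots,M_{2T}$, with probability $p_0$ each, and otherwise in $M_0$.
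2. *Regress.* Let $X_0=0$, $r_t=\max\{2^{1-t}\sqrt{\mu R},\rho/20\}$ and
$$\mathcal K=\{A:\ PA=A,\ \|A\|\le2,\ \|A^\top\|_{2,\infty}^2\le Tb\}.$$
For $t=1,\dots,2T$, let $X_t$ be the Euclidean projection onto $\mathcal K$ of $X_{t-1}+p_0^{-1}\operatorname{Lin}(A\mapsto PA)$. The estimator uses $Y^k-X_{t-1}$ on $M_t$, with radius $22r_{t-1}$.
3. *Trim.* Scale each horizontal slice of $X_{2T}$ whose norm exceeds $\sqrt{2a}$ down to that norm. Call the result $\hat X$.
4. *Estimate the Gram tensor.* From $Y^k-\hat X$ on $M_0$, with radius $2\rho$, compute $G_1=\operatorname{Lin}(A\mapsto A\hat X^\top)$ and $G_2=\operatorname{Quad}$. Let $G$ be the Euclidean projection of $\hat X\hat X^\top+G_1+G_1^\top+G_2$ onto $\{G\succeq0:\ \max_iG_{i,i,0}\le50a\}$.
5. *Update.* Let $P_k$ be the spectral projector of $G$ for the interval $[\tau^2,\infty)$.

**c) Scaled convex step.** With $W=I-P_T+N^{-2}P_T$, return
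$$\arg\min_X\ \|Y-X\|_1+2N\|WX\|_*. \tag{3}$$

### C. Computational complexity

The method uses $O(L^3)$ t-products, eigendecompositions and convex programs, all of polynomial size. As is customary for (1), we count solving such a program as a polynomial-time step. Constants and logarithmic powers have not been optimized.

## V. Theoretical Results

**Assumption 1 (Weak incoherence).** $X_\star$ has tubal rank $R$, and $\|P_\star\|_{2,\infty}^2\le\mu R/I_1$ and $\|Q_\star\|_{2,\infty}^2\le\mu R/I_2$ for some $\mu\ge1$.

This is implied by Assumption 1 of [4]. Individual Fourier slices may be coherent or have rank below $R$.

**Assumption 2 (Random outliers).** The entries of $S_\star$ are i.i.d., symmetric, and nonzero with probability at most $\alpha<1$.

**Theorem 1 (Guaranteed recovery).** *Suppose that Assumptions 1 and 2 hold and*
$$I_1\ge C\mu R\kappa^2L^{16},\qquad I_2\ge C\mu^2R^2\kappa^4I_3L^{28}. \tag{4}$$
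*Then, with probability at least $1-N^{-5}$, the method returns exactly $X_\star$.*

The lower bounds use the outlier law
$$\nu_\theta(s)=\frac{1-\theta}{1+\theta}\,\theta^{|s|},\qquad s\in\mathbb Z,$$
with $\theta\in(0,1)$ fixed. It satisfies Assumption 2 with $\alpha=2\theta/(1+\theta)$.

**Definition 1 (Shift ensemble).** Let $q=\mu R$ be an integer. Give each horizontal index $i$ a colour $\gamma_i\in[q]$ and a shift $s_i\in\mathbb Z_{I_3}$. Give each lateral index $j$ a colour $\gamma'_j$ and a shift $s'_j$. All choices are independent and uniform. Set
$$(X_\star)_{ijt}=\mathbf 1\{\gamma_i=\gamma'_j\le R,\ t=s_i-s'_j\}.$$

Each Fourier slice consists of $R$ disjoint rank-one blocks with entries of modulus one. If $I_1\ge qL^2$, the block sizes concentrate. Then, with probability $1-o(1)$, $\kappa=1+o(1)$ and every Fourier slice is $(1+o(1))\mu$-incoherent.

A function has *coordinate degree* at most $D$ if it is a sum of square-integrable functions of at most $D$ entries each. This includes degree-$D$ polynomials applied after entrywise thresholding.

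**Theorem 2 (Low-degree barrier).** *Fix $\epsilon>0$ and let $n=I_2\to\infty$. Draw $X_\star$ from the shift ensemble and the outliers from $\nu_\theta$. Reveal each entry of $Y$ independently with probability $p\in(0,1]$. Suppose that*
$$\mu^2R^2I_3\ge n^\epsilon\max\{1,pn\}.$$
*Then every estimator $\hat X$ whose entries have coordinate degree $D=o\big((\log n/\log\log n)^2\big)$ satisfies*
$$\mathbb E\|\hat X-X_\star\|_F^2\ge(1-o(1))\,\mathbb E\|X_\star\|_F^2.$$

Low-degree bounds do not exclude all efficient algorithms [19], so we also give a reduction. The *planted biclique conjecture* [9, Conj. 2.3] concerns random bipartite graphs of edge density $1/2$ with polynomially related sides $N_1,N_2$. It states that no polynomial-time test detects a planted $k_1\times k_2$ biclique when $k_1=o(\sqrt{N_1})$ and $k_2=o(\sqrt{N_2})$.

**Theorem 3 (Hardness at tubal rank one).** *Assume this conjecture. Fix $\beta\in(0,1]$ and $\epsilon>0$. Let $I_2=n$, $I_1=\lceil n^\beta\rceil$ and $(I_1I_2)^{1+\epsilon}\le I_3\le n^{O(1)}$, and draw the outliers from $\nu_{1/2}$. Then no polynomial-time algorithm recovers every $X_\star$ with $R=1$ and $\mu,\kappa\le2$ with probability $1-o(1)$. The same holds for $\nu_\theta$ if the conjecture holds at density $\theta$.*

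**Proposition 1.** *Take the model of Theorem 2 with $\mu=R=1$ and arbitrary dimensions. With probability $1-o(1)$:*

*(a) maximum likelihood over the ensemble recovers $X_\star$ if $pI_1\ge CL$;*

*(b) if $p=1$ and $I_3\ge CI_1$, then $(X_\star,S_\star)$ does not solve (1) for any $\lambda$.*

**Corollary 1 (Slice sampling).** *In Theorem 1, let $I_1=I_2=n$ and suppose that every Fourier slice is $\mu$-incoherent. After enlarging $C$, one can recover $X_\star$ in polynomial time from $O(\mu R\kappa^2L^{16})$ random horizontal and lateral slices of $Y$, with probability $1-O(N^{-2})$.*

**Remark.** For bounded $\kappa$ these results have three consequences.

- **Claim 1.** Theorems 1 and 2, with $p=1$, place the critical tube length at $I_2/(\mu R)^2$. By Theorem 3 with small $\beta$ and $\epsilon$, the conjecture rules out replacing $I_2$ in (4) by $I_2^{1+\delta}$, for any $\delta>0$ and any polynomial-time method.
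- **Claim 2.** On rank-one shift tensors, RTPCA-TNN stops at tube length $O(I_1)$. Our method reaches $I_2$ up to logarithms, and exhaustive search reaches $e^{cI_1}/(I_1I_2)$.
- **Claim 3.** Let $I_1=I_2=n$, $\mu R=O(1)$ and $n^\epsilon\le I_3\le n^{1-\epsilon}$. Slice sampling reads $nI_3L^{O(1)}$ entries, close to the number of degrees of freedom. Low-degree estimators fail with $n^{1-\epsilon}I_3^2$ uniformly sampled entries.

Theorem 1 rests on the following three statements.

**Lemma 1 (Multiscale estimation).** *Let $E$, $M$ and $\mathsf A$ be fixed, with $\|E\|_F\le\rho$ and $d=|M|\ge L^5$. Let $S$ obey Assumption 2. W.h.p. there is a tensor $\bar E$ with $|\bar E-\mathsf ME|\le CL^{-2}|\mathsf ME|$ entrywise such that*
$$\|\operatorname{Lin}(\mathsf A)-\mathsf A\bar E\|_F\le CL^3\sqrt\omega\,\rho,$$
$$\|\operatorname{Quad}-\bar E\bar E^\top\|_F\le C\big(L^6(I_2I_3w^2)^{1/4}+\|E\|_{2,\infty}\big)\rho,$$
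*where $w=\|E^\top\|_{2,\infty}^2+\rho^2I_1I_3/d$.*

**Theorem 4 (Linear convergence of the subspace).** *Under the hypotheses of Theorem 1, with probability $1-O(N^{-9})$, for all $k\le T$,*
$$\|P_k\|_{2,\infty}^2\le a':=800\kappa^2a,\qquad \|(I-P_k)X_\star\|_F\le2^{-k}\sqrt{\mu R}. \tag{5}$$
*Moreover, $\|P_T-P_\star\|\le N^{-4}$.*

**Theorem 5 (Exact final step).** *Under the hypotheses of Theorem 1, w.h.p. the following holds simultaneously for all projectors $P_T$ with $\|P_T-P_\star\|\le N^{-4}$: the unique minimizer of (3) is $X_\star$.*

*Proof of Theorem 1.* Intersect the events of Theorems 4 and 5. The second event is uniform in $P_T$, so reusing the data in (3) is harmless. ∎

## VI. Conclusions

Under weak incoherence and random symmetric outliers, the tube length that efficient RTPCA can handle is set by the larger of the other two dimensions. Three questions remain open. We do not know whether the dependence on $\kappa$ in (4) is necessary, or whether Theorem 1 extends to adversarial outlier values. For square frontal slices, our reduction starts at $I_3=n^{2+\epsilon}$, so hardness between $n$ and $n^2$ rests on the low-degree bound alone.

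# Supplementary Material

## A. Auxiliary lemmas

The first lemma is a case of the matrix Chernoff inequality [20, Thm. 1.1].

**Lemma 2.** *Let $\Pi=\sum_kA_k$ be an orthogonal projector of rank at most $N$, with $A_k\succeq0$ and $\|A_k\|\le v$. Let $\delta_k$ be independent Bernoulli variables with mean $p\ge CvL$. Then w.h.p. $0.99\,\Pi\preceq p^{-1}\sum_k\delta_kA_k\preceq1.01\,\Pi$.*

The second lemma needs no bound on the spectral norm of the perturbation. This matters because some Fourier slices of our iterates may be entirely wrong.

**Lemma 3.** *Let the nonzero singular values of $X$ be at least $3\tau$, and let $P_X$ be its column projector. Let $P_+$ be the spectral projector of $G\succeq0$ for $[\tau^2,\infty)$. Then, for every $Z$,*
$$\|(I-P_+)X\|_F\le2\|Z-X\|_F+\frac{\sqrt2}{\tau}\|G-ZZ^\top\|_F,\qquad \|P_+-P_X\|_F\le\frac{\|G-XX^\top\|_F}{\tau^2}.$$

*Proof.* It suffices to treat matrices. If symmetric matrices $A$ and $B$ have eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$, then
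$$\|f(A)-f(B)\|_F^2=\sum_{i,j}(f(a_i)-f(b_j))^2\langle u_i,v_j\rangle^2. \tag{6}$$
The eigenvalues of $XX^\top$ are zero or at least $9\tau^2$. Taking $f=\mathbf 1_{[\tau^2,\infty)}$ gives the second bound.

Next take $f(z)=z\mathbf 1\{|z|\ge\sqrt2\tau\}$. If $x=0$ or $|x|\ge3\tau$, then $f(x)=x$ and $|f(z)-x|\le2|z-x|$. Apply (6) to the symmetric dilations of $Z$ and $X$. This gives $\|P'Z-X\|_F\le2\|Z-X\|_F$, where $P'$ is the spectral projector of $ZZ^\top$ for $[2\tau^2,\infty)$.

Finally, with $A=G$ and $B=ZZ^\top$,
$$\|(I-P_+)P'Z\|_F^2=\sum_{a_i<\tau^2,\ b_j\ge2\tau^2}b_j\langle u_i,v_j\rangle^2\le\frac2{\tau^2}\|G-ZZ^\top\|_F^2,$$
because $b_j/(b_j-a_i)^2\le4/b_j\le2/\tau^2$ in this range. The triangle inequality gives the first bound. ∎

## B. Proof of Lemma 1

**The bands.** Write $x=\mathsf ME$. For a single outlier variable $s$, put $\Psi_l(t)=\mathbb E\,h_l\psi((t+s)/h_l)$. By symmetry, $\Psi_l(0)=0$. Also $\beta_l:=\Psi_l'(0)\in[1-\alpha,1]$ and $|\Psi_l''|\le1/h_l$.

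The function $\psi'$ is 1-Lipschitz and $\|x\|_1\le\sqrt d\rho$. Hoeffding's inequality therefore gives, w.h.p.,
$$|\hat\beta_l-\beta_l|\le2^{-l}+C\sqrt{L/d}\le CL^32^{-l}, \tag{7}$$
where we used $2^\ell<2L^2\sqrt d$. Define $\bar z_l=\Psi_l(x)/\hat\beta_l$, $\bar z_{-1}=0$, $\bar B_l=\bar z_l-\bar z_{l-1}$ and $\bar E=\bar z_\ell=\sum_l\bar B_l$. Taylor's theorem gives
$$|\bar z_{l,u}-x_u|\le C\big(x_u^2/h_l+|\hat\beta_l-\beta_l|\,|x_u|\big). \tag{8}$$
For $l=\ell$, the first inequality of (7), together with $h_\ell\ge L^2\rho$ and $d\ge L^5$, bounds this by $CL^{-2}|x_u|$. This is the claim about $\bar E$.

Put $m_u=(x_u^2+h_0^2)\mathbf 1\{u\in M\}$. Since $2^{-l}|x_u|\le m_u/h_l$, (7) and (8) yield
$$|\bar B_{l,u}|\le CL^3m_u/h_l. \tag{9}$$
For $l=0$, this follows instead from $|\bar z_{0,u}|\le h_0/(1-\alpha)$. The $m_u$ sum to at most $2\rho^2$ in total, and to at most $w$ on each lateral slice.

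**Bound for Lin.** Let $F_l=h_l\mathsf M\psi(y/h_l)$. Its entries are independent and bounded by $h_l$, and $\mathbb EF_l=\Psi_l(x)$. By Hoeffding's inequality, w.h.p. $\|\mathsf A^*\mathsf A(F_l-\mathbb EF_l)\|_\infty\le C\omega h_l\sqrt L$ for all $l$.

The tensor $B_l-\bar B_l$ combines at most two of the tensors $F_k-\mathbb EF_k$, with coefficients bounded by $1/(1-\alpha)$. So $\bar B_l$ is feasible for the program defining $V_l$ when $C_1$ is large, and hence $\|V_l\|_1\le\|\bar B_l\|_1$. By (9),
$$\|\mathsf A(V_l-\bar B_l)\|_F^2\le\|V_l-\bar B_l\|_1\,\|\mathsf A^*\mathsf A(V_l-\bar B_l)\|_\infty\le CL^{3.5}\omega\rho^2.$$
Take square roots and sum over the $O(L)$ bands.

**Bound for Quad.** Consider an entry of $F_lF_{l'}^\top$ not of the form $(i,i,0)$. By (2), each of its terms multiplies two independent variables. Its mean is therefore the corresponding entry of $(\mathbb EF_l)(\mathbb EF_{l'})^\top$. It depends on at most $2I_2I_3$ outliers, and each can change it by at most $4h_lh_{l'}$. McDiarmid's inequality and the bound on the coefficients give, w.h.p.,
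$$\|\operatorname{off}(B_lB_{l'}^\top-\bar B_l\bar B_{l'}^\top)\|_\infty\le\zeta_{ll'}.$$

If $|g-\bar g|\le\zeta$, then $|\operatorname{soft}_\zeta(g)-\bar g|\le\min\{2\zeta,|\bar g|\}$. So the squared Frobenius error of the pair $(l,l')$ on these entries is at most
$$2\zeta_{ll'}\|\bar B_l\bar B_{l'}^\top\|_1\le2\zeta_{ll'}\sum_j\|\bar B_l(:,j,:)\|_1\|\bar B_{l'}(:,j,:)\|_1\le CL^{6.5}\sqrt{I_2I_3}\,w\rho^2.$$
Take square roots and sum over the $O(L^2)$ pairs. The deleted entries of $\bar E\bar E^\top$ have Frobenius norm at most $\|\bar E\|_{2,\infty}\|\bar E\|_F\le4\|E\|_{2,\infty}\rho$. ∎

## C. Proof of Theorem 4 (linear convergence)

**The batches.** Let $\Pi_j$ be the coordinate projector tensor for the lateral index $j$. Then $Q_\star=\sum_jQ_\star\Pi_jQ_\star$, and each term has spectral norm at most $I_3b$. By (4) and Lemma 2, the low-rank part $X$ of each rescaled batch satisfies, w.h.p.,
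$$0.99\,X_\star X_\star^\top\preceq XX^\top\preceq1.01\,X_\star X_\star^\top. \tag{10}$$
Thus $X$ has column projector $P_\star$, and its nonzero singular values lie in $[3\tau,1.01]$. With $Q=X^\dagger X$,
$$\|X\|_{2,\infty}^2\le2a,\qquad \|X^\top\|_{2,\infty}^2\le Tb,\qquad \|Q\|_{2,\infty}^2\le2\kappa^2Tb.$$
W.h.p. each batch also has at least $I_2/(2T)$ slices. We condition on such a partition. The rescaled outliers still obey Assumption 2.

We prove (5) by induction. It holds for $k=0$, since $\|X_\star\|_F^2\le I_2b=\mu R$. In round $k$, condition on the earlier batches. This fixes $P$ and $F=(I-P)X$, and (10) gives $\|F\|_F\le1.01\rho$. W.h.p. all the sets $M_t$ have at least $L^5$ entries, and $|M_0|\ge N/(4T)$.

**Regression.** We claim that $\|PX-X_t\|_F\le r_t$ for all $t$. This is clear for $t=0$. Assume it for $t-1$, and put $\Delta=PX-X_{t-1}$ and $E=X-X_{t-1}=\Delta+F$. Then $\|E\|_F\le22r_{t-1}$. Write $\mathsf P$ for the orthogonal projection $A\mapsto PA$, which satisfies $\|\mathsf P\mathbf e_u\|_F^2\le a'$. Before projection onto $\mathcal K$, the new iterate differs from $PX$ by
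$$(p_0^{-1}\mathsf P\mathsf M_t\mathsf P-\mathsf P)\Delta\ +\ p_0^{-1}\mathsf P\mathsf M_tF\ +\ p_0^{-1}\big(\operatorname{Lin}(\mathsf P)-\mathsf P\mathsf M_tE\big).$$

1. By Lemma 2, the first term has norm at most $0.01\|\Delta\|_F$, uniformly in $\Delta$.
2. Since $\mathsf PF=0$, the second term equals $\sum_u(\delta_u/p_0-1)F_u\mathsf P\mathbf e_u$, where $\delta_u=\mathbf 1\{u\in M_t\}$. Its expected norm is at most $\sqrt{a'/p_0}\,\|F\|_F$. By McDiarmid's inequality, its norm is at most $Cp_0^{-1}\sqrt{a'L}\,\|F\|_F$ w.h.p.
3. Given the split, $E$ is independent of the outliers on $M_t$. Lemma 1 with $\omega\le\sqrt{a'}$ bounds the third term by $Cp_0^{-1}(L^3a'^{1/4}+L^{-2})r_{t-1}$.

Since $p_0^{-1}=O(L)$, (4) makes the total at most $r_{t-1}/2\le r_t$. Projection onto the convex set $\mathcal K$, which contains $PX$, does not increase the error. This proves the claim. In particular, $\|PX-X_{2T}\|_F\le\rho/20$.

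**Trimming.** Trimming is the Euclidean projection onto a convex set containing $X$. Let $X'$ be the trimmed version of $PX$, and put $F'=X-X'$. Then $\|F'\|_F\le1.01\rho$ and $\|\hat X-X'\|_F\le\rho/20$.

The tensor $F'$ does not depend on the split. It is a left multiple of $X$, so $F'=F'Q$ and $\|F'\|_\infty^2\le2\kappa^2Tb\|F'\|_F^2$. Each entry lies outside $M_0$ with probability $10^{-4}$. The scalar Chernoff bound thus gives $\|F'-\mathsf M_0F'\|_F\le0.02\|F'\|_F$ w.h.p. For $E=X-\hat X$ we obtain
$$\|E\|_F\le2\rho,\qquad\|E-\mathsf M_0E\|_F\le0.08\rho.$$
Trimming preserves the bounds $\|\hat X\|\le2$ and $\|\hat X^\top\|_{2,\infty}^2\le Tb$.

**The Gram tensor.** Given the split, $\hat X$ is independent of the outliers on $M_0$. Apply Lemma 1 to $E$, and put $Z=\hat X+\bar E$. Then
$$\|Z-X\|_F\le\rho/10,\qquad \|Z\|_{2,\infty}\le\|\hat X\|_{2,\infty}+2\|E\|_{2,\infty}\le5\sqrt{2a}.$$
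So $ZZ^\top$ lies in the convex set of Step 4.

For the map $A\mapsto A\hat X^\top$ we have $\omega=\|\hat X^\top\hat X\|_{2,\infty}\le2\sqrt{Tb}$. Also $w\le20Tb$, because $\rho^2\le\mu R$ and $|M_0|\ge N/(4T)$. Expanding $ZZ^\top$ and using Lemma 1 gives
$$\|G-ZZ^\top\|_F\le C\big(L^4b^{1/4}+L^7(I_2I_3b^2)^{1/4}+\sqrt a\big)\rho\le\tau\rho/10. \tag{11}$$
The last step uses (4) and $b\le I_2I_3b^2=\mu^2R^2I_3/I_2$.

**The update.** Lemma 3 gives $\|(I-P_k)X\|_F\le0.35\rho$. By (10), $\|(I-P_k)X_\star\|_F\le\rho/2$. Since $P_k\preceq G/\tau^2$,
$$\|P_k\|_{2,\infty}^2=\max_i(P_k)_{i,i,0}\le50a/\tau^2=a'.$$
This completes the induction.

In the last round $\rho\le2N^{-7.5}$. Then (11) and $\|Z-X\|_F\le\rho/10$ give $\|G-XX^\top\|_F\le\rho$. By Lemma 3,
$$\|P_T-P_\star\|\le16\sqrt{I_3}\,\kappa^2\rho\le N^{-4}.$$
We used $O(L^2)$ high-probability events in total. ∎

## D. Proof of Theorem 5 (exact final step)

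Write $H^\perp=(I-P_\star)H(I-Q_\star)$ and $\mathsf TH=H-H^\perp$. Then $\mathsf T$ is an orthogonal projection with $\|\mathsf T\mathbf e_u\|_F^2\le a+b\le2a$.

**The data term.** Let $M$ be the set of uncorrupted entries, and let $\Sigma=\operatorname{sign}(S_\star)$. By Lemma 2, $\mathsf{TMT}\succeq0.99(1-\alpha)\mathsf T$ w.h.p. Define the least-squares certificate
$$\Lambda=\mathsf M(\mathsf{TMT})^\dagger\Sigma,$$
so that $\mathsf T\Lambda=\mathsf T\Sigma$. Given $M$, each entry of $\Lambda$ is a sum of independent signs whose coefficients have $\ell_2$ norm at most $C\sqrt a$. Hence $\|\Lambda\|_\infty\le1/2$ w.h.p. On this event, every $H$ satisfies
$$
\begin{aligned}
\|S_\star-H\|_1-\|S_\star\|_1&\ge\|\mathsf MH\|_1-\langle\Sigma,H\rangle\\
&\ge\tfrac12\|\mathsf MH\|_1-\langle\Sigma-\Lambda,H^\perp\rangle\\
&\ge c\|H\|_F-2\sqrt N\|H^\perp\|_F .
\end{aligned}\tag{12}
$$
The last line uses $\|\Sigma-\Lambda\|_\infty\le1$ and $\|\mathsf MH\|_1\ge\|\mathsf{MT}H\|_F-\|H^\perp\|_F$.

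**The penalty.** This part is deterministic. Put $\delta=N^{-2}$. From $\|P_T-P_\star\|\le\delta^2$ we get
$$\|WP_\star-\delta P_\star\|\le\delta^2,\qquad\|W-(I-P_\star)\|\le2\delta.$$
Since $W$ is invertible, $WX_\star$ has row projector $Q_\star$, and its column projector $\tilde P$ has the same rank as $P_\star$. The first bound puts every unit vector in the range of $P_\star$ within $\delta$ of the range of $\tilde P$. Hence $\|\tilde P-P_\star\|\le\delta$, and
$$\|W\tilde P\|\le3\delta,\qquad\|(I-\tilde P)W-(I-P_\star)\|\le3\delta.$$
Let $O=\tilde PO$ be the polar factor of $WX_\star$. The subgradient inequality for the nuclear norm gives
$$
\begin{aligned}
\|W(X_\star+H)\|_*-\|WX_\star\|_*&\ge\langle O,WH\rangle+\|(I-\tilde P)WH(I-Q_\star)\|_*\\
&\ge\|H^\perp\|_*-6\delta\|H\|_*\\
&\ge N^{-1/2}\|H^\perp\|_F-6\delta\sqrt N\|H\|_F.
\end{aligned}
$$
Multiply by $2N$ and add (12). The objective at $X_\star+H$ exceeds its value at $X_\star$ by at least $(c-12N^{-1/2})\|H\|_F$, which is positive for $H\ne0$. ∎

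## E. Proof of Theorem 2 (low-degree barrier)

Write $X=X_\star$ and fix an entry $x=X_{u_0}$. Then $\mathbb Ex^2=\mathbb Ex=1/(\mu qI_3)\le n^{-\epsilon/2}$.

**Reduction to cumulants.** Let $\pi_0$ and $\pi_1$ be the laws of one observation, with an erasure symbol allowed, when the signal entry is $0$ and $1$. Put
$$\xi_u=\frac{\pi_1(Y_u)-\pi_0(Y_u)}{\pi_{X_u}(Y_u)},\qquad\xi_A=\prod_{u\in A}\xi_u.$$
Given $X$, the $\xi_u$ are independent and centered, with second moment at most $\chi=p\theta^{-2}$.

Let $f$ have coordinate degree at most $D$. Its mean $\Phi(X)$ under a given signal $X\in\{0,1\}^N$ is a multilinear polynomial of degree at most $D$, and $\mathbb E[f\xi_A\mid X]=\partial_A\Phi(X)$.

Let $K_A$ be the joint cumulant of $x$ and $(X_u)_{u\in A}$. For each monomial $X^B=\prod_{u\in B}X_u$, we have $\mathbb E[xX^B]=\sum_{A\subseteq B}K_A\,\mathbb EX^{B\setminus A}$. By linearity,
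$$\mathbb E[xf]=\sum_{|A|\le D}K_A\,\mathbb E\,\partial_A\Phi(X)=\mathbb E\Big[f\sum_{|A|\le D}K_A\xi_A\Big].$$
The $\xi_A$ are orthogonal, so Cauchy–Schwarz yields
$$\mathbb E(f-x)^2\ge\mathbb Ex^2-\Xi,\qquad\Xi=\sum_{|A|\le D}K_A^2\chi^{|A|}.$$

**Counting.** Let $A=\{u_1,\dots,u_d\}$. View an entry $(i,j,t)$ as a bipartite edge $ij$ with label $t$. By independence, $K_A=0$ unless the edges $u_0,\dots,u_d$ form a connected multigraph, so we consider only this case. We use
$$K_A=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\mathbb E\prod_{k\in B}X_{u_k},$$
where $\mathcal P$ runs over the partitions of $\{0,\dots,d\}$.

Let $r_B$ be the number of edges in a spanning forest of the block $B$. The moment of $B$ is at most $\mu^{-1}(qI_3)^{-r_B}$. If it is nonzero, the labels on the forest determine all labels in $B$. In particular, parallel edges carry equal labels, so $B$ contains at most $r_B^2$ of the distinct entries $u_1,\dots,u_d$.

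Call $r=\sum_Br_B$ the weight of $\mathcal P$. If a partition of weight $r$ contributes, then it has at most $r$ blocks, the multigraph has at most $r+1$ vertices, and
$$r-1\le d\le\min\{D,r^2\}\le r\sqrt D.$$
There are at most $r^d$ such partitions, each with coefficient at most $r^d$ in absolute value. Together they contribute at most $r^{2d}\mu^{-1}(qI_3)^{-r}$ to $|K_A|$.

The number of sets $A$ of size $d$ that admit a contributing partition of weight $r$ is at most
$$(2n)^{r-1}\cdot r^{2d}\cdot r^d\cdot I_3^{r-1}.$$
The four factors count the additional vertices, the edges, the partition and the labels. The endpoints and the label of $u_0$ are fixed.

Put $H=\big(\theta^{-2}(D+1)^7\big)^{\sqrt D}=n^{o(1)}$. Apply Cauchy–Schwarz over the at most $D+1$ weights, and use $\chi^d\le p^{r-1}\theta^{-2d}$. This gives
$$\Xi\le(D+1)^2H\,(\mathbb Ex)^2\sum_{r\ge1}\Big(\frac{2pnH}{q^2I_3}\Big)^{r-1}\le n^{-\epsilon/2+o(1)}\,\mathbb Ex^2.$$
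Summing over $u_0$ proves the theorem. ∎

## F. Proof of Theorem 3 (hardness at tubal rank one)

Put $s=\lceil\log^2n\rceil$. For $r=1,2$, put $g_r=\lceil I_r^{1+\epsilon/2}\rceil$, $N_r=I_rg_r$ and $k_r=I_rs$. Then $k_r=o(\sqrt{N_r})$, and $g_1g_2\le I_3$ for large $n$.

**The reduction.** Take a biclique instance with edge density $\theta$. Name its left vertices $(i,v)$ with $i\in[I_1]$ and $0\le v<g_1$. Name its right vertices $(j,v')$ with $j\in[I_2]$ and $0\le v'<g_2$. Give every vertex an independent random sign. Map the pair $((i,v),(j,v'))$ to the entry $(i,j,v+g_1v')$. This map is injective.

Let $\nu^+=\nu_\theta(\cdot-1)$. Since $\theta\nu^+\le\nu_\theta$, the measure $\nu^-=(\nu_\theta-\theta\nu^+)/(1-\theta)$ is a probability law. For each pair, draw from $\nu^+$ if it is an edge and from $\nu^-$ otherwise. Multiply by the two vertex signs, and store the result in the corresponding entry of $Y$. Fill all other entries from $\nu_\theta$.

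In the planted case, condition on the biclique and the signs. Then $Y=X_\star+S_\star$, where $S_\star$ has i.i.d. entries with law $\nu_\theta$ and $X_\star=AB$. Here $A\in\mathbb R^{I_1\times1\times I_3}$ carries the sign of each planted vertex $(i,v)$ at position $(i,1,v)$. Likewise, $B\in\mathbb R^{1\times I_2\times I_3}$ carries the sign of each planted vertex $(j,v')$ at position $(1,j,g_1v')$. So $X_\star$ has tubal rank one.

**Incoherence and conditioning.** With probability $1-o(1)$, every index $i$ and every index $j$ has $(1+o(1))s$ planted vertices. The squared norm of a Fourier slice of $A$ is then a sum of $I_1$ independent terms in $[0,4s^2]$, with total mean $k_1$. By Hoeffding's inequality, it equals $(1+o(1))k_1$ at all frequencies. The same holds for $B$, with $k_2$.

All nonzero singular values of $X_\star$ are therefore $(1+o(1))\sqrt{k_1k_2}$. Also $P_\star\preceq(1+o(1))AA^\top/k_1$, so $\|P_\star\|_{2,\infty}^2\le(1+o(1))/I_1$, and similarly for $Q_\star$. Thus $\mu,\kappa\le2$.

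**The test.** Run the recovery algorithm. Accept if the support of its output corresponds to a $k_1\times k_2$ biclique of the graph. A successful algorithm makes this test accept planted graphs with probability $1-o(1)$. An unplanted graph contains such a biclique with probability at most $N_1^{k_1}N_2^{k_2}\theta^{k_1k_2}=o(1)$. This contradicts the conjecture. ∎

## G. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1(a).* Another tensor of the ensemble shifts tube $(i,j)$ of $X_\star$ by $x_i-y_j$, for some $x$ and $y$. Suppose that $d>0$ tubes differ. If $x$ is constant, a whole lateral slice differs. Otherwise, every lateral slice contains a differing tube. In both cases $d\ge I_1$.

Some horizontal slice and some lateral slice each contain at most $d/I_1$ differing tubes, and these two slices determine the tensor. So there are at most $(N+1)^{3d/I_1}$ competitors with this value of $d$.

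The Bhattacharyya coefficient of $\pi_0$ and $\pi_1$ is at most $1-cp$. Each competitor therefore has likelihood at least that of $X_\star$ with probability at most $e^{-cpd}$. If $pI_1\ge CL$, a union bound over $d\ge I_1$ finishes the proof. ∎

*Proof of Proposition 1(b).* We have $\|X_\star\|_*=\sqrt{I_1I_2}$ and $\|X_\star\|_1=I_1I_2$. With probability $1-o(1)$, $\|S_\star\|_1\ge cN$ and $\|S_\star\|_F\le C\sqrt N$.

Suppose that $(X_\star,S_\star)$ solves (1). Comparison with $(0,Y)$ gives $\|X_\star\|_*\le\lambda\|X_\star\|_1$. Comparison with $(Y,0)$ gives $\lambda\|S_\star\|_1\le\|S_\star\|_*\le\sqrt{I_1}\|S_\star\|_F$. Hence
$$(I_1I_2)^{-1/2}\le\lambda\le C(I_2I_3)^{-1/2},$$
which forces $I_3=O(I_1)$. ∎

*Proof of Corollary 1.* Select each horizontal index independently with probability $p=C\mu R\kappa^2L^{16}/n$, obtaining a set $\mathcal I$. Incoherence of the Fourier slices says that $\|P_\star\Pi_iP_\star\|\le a$ for all $i$. By Lemma 2, w.h.p.
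$$0.99\,pP_\star\preceq\sum_{i\in\mathcal I}P_\star\Pi_iP_\star\preceq1.01\,pP_\star,$$
and also $pn/2\le|\mathcal I|\le2pn$.

So $A=X_\star(\mathcal I,:,:)$ has row projector $Q_\star$, and its nonzero singular values lie in $\sqrt p\,[0.99/\kappa,1.01]$. Its column projector has squared $\ell_{2,\infty}$ norm at most $2a/p\le4\mu R/|\mathcal I|$. Theorem 1 therefore recovers $A$. The failure probability is at most $N^{-2}$, since $A$ has at least $\sqrt N$ entries.

The same argument, transposed, recovers $B=X_\star(:,\mathcal J,:)$ for a random set $\mathcal J$. The CUR identity [21] states that a matrix equals $BU^\dagger A$ whenever its row submatrix $A$ and column submatrix $B$ have the same rank as the matrix, where $U$ is their intersection. Applying it to $\operatorname{bcirc}(X_\star)$ gives $X_\star=B\,X_\star(\mathcal I,\mathcal J,:)^\dagger A$. ∎
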